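\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gam}{\mathcal{G}\mathrm{amma}}
\newcommand{\Exp}{\mathcal{E}\mathrm{xp}}
\newcommand{\Bet}{\mathcal{B}\mathrm{eta}}
\DeclareMathOperator{\diam}{diam}

\title{Exact inference in a multiple linear regression model\\ for quantile functions of any degree}
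\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BLMO} obtained exact inference for a linear regression model on quantile functions under three restrictions: a single predictor, quantile functions of degree one in the standard normal quantile function, and exponential scale errors. This paper removes all three. For $n$ observations, $p<n$ predictors, any degree and any design of full rank, the total cumulative hazard of the errors is split into two independent gamma variables with shapes $p$ and $n-p$. This gives an exact $\Bet(p,n-p)$ pivot for the coefficients under every specified absolutely continuous error law. For exponential errors on the cone of nondecreasing polynomials, further results are derived: the conditional law of the maximum likelihood estimators, unbiased estimators, exact intervals for each parameter, an exact region for the mean response, and an exact region for the coefficients whose expected diameter has the minimax order for every design.
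\end{abstract}

\noindent\textit{Keywords:} Exact confidence region, nonregular regression, one-sided errors, pivot, quantile function regression, Wasserstein distance.

\section{Introduction}\label{sec:intro}

In imaging studies, each patient often contributes a whole distribution, such as that of the voxel intensities in a lung scan, while the patients themselves are few. Regression methods for quantile functions should therefore come with inference that is valid in small samples. Least squares fitting in the Wasserstein distance was proposed by \citet{Verde}, and asymptotic tests and bands for distributional responses were developed by \citet{Petersen}.

An exact theory was given by \citet{BLMO}. They represent quantile functions as nondecreasing polynomials of degree $d$ in the standard normal quantile function. For $d=1$, one predictor and normal-exponential errors, their Propositions 3.2--3.4 and Corollary 3.5 provide the laws of the maximum likelihood (ML) estimators, unbiased estimators, pivots and confidence intervals. Their region for the mean response is approximate. They leave open the cases of higher degree, of several predictors and of more flexible error laws.

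The difficulty is that an error must itself be nondecreasing, so it lies in a cone and the model is nonregular. For $d=1$ and several predictors, the estimator solves a linear program. \citet{Zvara} constructed a confidence band for a regression line with exponential errors, and \citet{Henschel} worked out exact distributions in that two-coefficient model. Limit laws for more coefficients are given by \citet{Smith} and \citet{Knight}. Finite-sample results on estimation in related models appear in \citet{Reiss} and \citet{Yi}. For $d\geq3$ the cone is curved, and the number of constraints that bind at the estimator can be random.

The present paper treats the three open cases together. Its main result, Theorem~\ref{thm:pivot}, plays the role that Cochran's theorem has in Gaussian regression. In the simplest new case, $y_i=x_i^\top\theta+\e_i$ with $\theta\in\R^p$ and exponential errors, it states that the ML estimator satisfies
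\[
\frac{\sum_{i=1}^n \{x_i^\top(\hth-\theta)\}_+}{\sum_{i=1}^n (y_i-x_i^\top\theta)}\sim\Bet(p,n-p),
\]
although the law of $\hth$ depends on the design. The theorem covers every degree and a class of error laws that contains all absolutely continuous ones. For exponential errors of degree $d$, Theorem~\ref{thm:ML} and Proposition~\ref{prop:unbiased} extend the estimators and pivots of \citet{BLMO}, and reduce to them when $d=p=1$. Proposition~\ref{prop:mean} gives an exact region for the mean response.

Several ideas are borrowed. The bound on the number of binding constraints through Helly's theorem is that of \citet{CC}. Exact beta laws for convex programs with identically distributed constraints are due to \citet{CG08}; see \citet{CG18} and \citet{Calafiore} for a random number of binding constraints. Changing the intensity to identify a gamma law is the method used for Poisson stopping sets by \citet{MZ} and \citet{Zuyev}, and \citet{Reiss} use stopped cumulative hazards in boundary regression. Here these ideas are adapted to a fixed design, and the degrees of freedom lost when fewer than $p$ constraints bind are recovered from the smallest residuals. The conditioning behind Theorem~\ref{thm:ML} and the resulting intervals follow \citet{Fisher}, \citet{Pitman} and \citet{Fraser}. The truncated pivot in that theorem is in the spirit of \citet{Lee}.

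Section~\ref{sec:data} describes the cone of quantile functions, and Section~\ref{sec:regression} presents the model and the results. Section~\ref{sec:application} revisits the lung data of \citet{BLMO}. Limitations are discussed in Section~\ref{sec:discussion}, and the proofs are collected in Section~\ref{sec:proofs}.

\section{Quantile function data}\label{sec:data}

Let $\Phi$ be the standard normal distribution function. The data are functions $q=P\circ\Phi^{-1}$ on $(0,1)$, where $P$ is a nondecreasing polynomial of degree at most $d$. A nonconstant monotone polynomial has odd degree, so $d$ is taken odd without loss of generality. For any polynomial $P$, write $q'$ for $P'$, and set $\mu_q=\int_0^1q$ and $q^c=q-\mu_q$. The norm of $\mathcal{L}^2([0,1])$ is denoted by $\|\cdot\|_2$. Between quantile functions, it gives the $2$-Wasserstein distance.

Let $\cH$ be the $d$-dimensional space of centered polynomials in $\Phi^{-1}$ of degree at most $d$, and let
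\[
K=\{q\in\cH:q'\geq0\text{ on }\R\},\qquad \ell(q)=\int_0^1q\,\Phi^{-1}=\int_\R q'\,\rd\Phi .
\]
The linear form $\ell$ is positive on $K\setminus\{0\}$. By compactness, there is a constant $\kappa_d$ such that
\begin{equation}\label{eq:kappa}
\|q\|_2\leq\kappa_d\,\ell(q),\qquad q\in K.
\end{equation}

Define $\psi\in K$ by $\psi'(z)\propto(1+z^2)^{(d-1)/2}$ and $\ell(\psi)=1$. The \emph{minimal slope} and the \emph{shape} of $q\in\cH$ are
\[
m(q)=\inf_{z\in\R}\frac{q'(z)}{\psi'(z)},\qquad w(q)=q-m(q)\psi .
\]
The function $m$ is finite and concave, hence continuous. It satisfies $m(q+t\psi)=m(q)+t$ and $K=\{m\geq0\}$. If $q=t\psi+y$ with $y$ in a fixed linear complement of $\R\psi$, then $m(q)=t+m(y)$, while $w(q)$ is a one-to-one function of $y$. Thus, in the coordinates $(m,w)$, Lebesgue measure on $\cH$ is the product of Lebesgue measure on $\R$ and a measure on $\{m=0\}$.

For $d=1$ and $q=\sigma_q\Phi^{-1}$, one has $\psi=\Phi^{-1}$, $\ell(q)=m(q)=\sigma_q$ and $w(q)=0$.

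\section{A multiple linear regression model for quantile functions}\label{sec:regression}

Given deterministic quantile functions $q_{x,i,j}$ of degree at most $d$, consider the model
\begin{equation}\label{eq:model}
Q_{Y,i}=z_i^\top\gamma+\sum_{j=1}^p\theta_j\,q_{x,i,j}^c+E_i,\qquad i\in\{1,\ldots,n\}.
\end{equation}
The vectors $z_i$ span $\R^{p_0}$, with $p_0<n$. A typical choice is $z_i=(1,\mu_{q_{x,i,1}},\ldots,\mu_{q_{x,i,p}})^\top$. The means $\mu_{E_i}$ are independent and identically distributed (iid) $\mathcal{N}(0,\sigma^2)$ variables, independent of the centered errors $U_i=E_i^c$. The means $\mu_{Q_{Y,i}}$ then follow a Gaussian linear model, and inference on $(\gamma,\sigma^2)$ is classical. What remains is
\[
Y_i=X_i\theta+U_i,\qquad\text{where } Y_i=Q_{Y,i}^c,\quad X_i\theta=\sum_{j=1}^p\theta_j\,q_{x,i,j}^c .
\]
The only assumptions on the design are that $p<n$ and that $X:u\mapsto(X_1u,\ldots,X_nu)$ is injective. Put
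\[
N=nd,\qquad c^\top u=\sum_{i=1}^n\ell(X_iu),\qquad\|u\|_X=\sum_{i=1}^n\|X_iu\|_2 .
\]
The entries of $c$ are positive. The responses are quantile functions whenever every $X_i\theta$ lies in $K$, for instance when $\theta\in[0,\infty)^p$. The distributional results hold for all $\theta\in\R^p$, and estimation is carried out over $\R^p$.

\subsection{The error distributions}\label{sec:errors}

The errors $U_1,\ldots,U_n$ are independent and take values in $K$. Write $\e_i=m(U_i)$ and $W_i=w(U_i)$. Two assumptions are considered, each with an unknown $\beta>0$.
\begin{itemize}
\item[(G)] \emph{General errors.} For a known Borel function $\Lambda$,
\[
\PP(\e_i>t\mid W_i)=\exp\{-\Lambda(t,W_i)/\beta\},\qquad t\geq0,
\]
where each $\Lambda(\cdot,w):[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, vanishes at $0$ and tends to $\infty$. The laws of the $W_i$ are arbitrary and unknown.
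\item[(E)] \emph{Exponential errors.} Each $U_i$ has density proportional to $\exp\{-\ell(q)/\beta\}$ on $K$.
\end{itemize}
By the product structure noted in Section~\ref{sec:data}, every absolutely continuous law on $K$ satisfies (G) for some $\Lambda$. Since $\ell(q)=m(q)+\ell(w(q))$, assumption (E) implies (G) with $\Lambda(t,w)=t$. The choice $\Lambda(t,w)=t^\eta$ gives Weibull minimal slopes of unknown scale. Exponential and gamma laws are parametrized by their scale throughout.

\begin{remark}
The model of \citet{BLMO} is \eqref{eq:model} under (E) with $d=p=1$; their $\beta_2$ is $\theta$. For $d=3$, nonnegative quadratics correspond to positive semidefinite $2\times2$ matrices and (E) is a Wishart law: $U_i'(z)$ is distributed as the polynomial $(\beta/2)\sum_{j=1}^3(A_j+B_jz)^2$, with iid standard normal $A_j,B_j$.
\end{remark}

\subsection{Statistical inference for the multiple linear regression model}

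\subsubsection{Estimation of the parameters}

Define
\[
F=\{\vt\in\R^p:Y_i-X_i\vt\in K\text{ for all }i\},\qquad T(\vt)=\sum_{i=1}^n\ell(Y_i-X_i\vt).
\]
The set $F$ is closed and convex, and it contains $\theta$. By \eqref{eq:kappa}, the sublevel sets of $T$ in $F$ are compact. Let $\hth$ be the lexicographically smallest minimizer of $T$ over $F$, and let $S=T(\hth)$. Nonnegative univariate polynomials are sums of squares, so this minimization is a semidefinite program. It is a linear program when $d=1$.

For $\vt\in F$, set
\[
\Delta(\vt)=\frac{T(\vt)}{S}-1,\qquad \tau(\vt)=\sup\{t\geq1:\hth+t(\vt-\hth)\in F\},\qquad \Pi(\vt)=\frac{J(\Delta(\vt))}{J(\tau(\vt)\Delta(\vt))}.
\]
Here $J$ is the distribution function on $(0,\infty)$ with density proportional to $t^{p-1}(1+t)^{-N}$. By convention, $J(\infty)=1$, and $\Pi(\vt)=0$ if $\Delta(\vt)=0$.

\begin{theorem}[ML estimators and their law]\label{thm:ML}
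Assume \textup{(E)}. Then $S>0$ almost surely, and $(\hth,S/N)$ is an ML estimator of $(\theta,\beta)$.
\begin{itemize}
\item[(a)] Given the standardized residuals $\mathbf{e}=(Y_i-X_i\hth)_{i\leq n}/S$, the pair $v=(\hth-\theta)/S$, $g=S/\beta$ has density proportional to
\begin{equation}\label{eq:vg}
g^{N-1}\exp\{-g(1+c^\top v)\},\qquad g>0,\quad v\in\mathcal{P}_{\mathbf{e}},
\end{equation}
where $\mathcal{P}_{\mathbf{e}}=\{v:\mathbf{e}+Xv\in K^n\}=(\hth-F)/S$.
\item[(b)] $\Pi(\theta)$ is uniform on $(0,1)$ and independent of $T(\theta)\sim\Gam(N,\beta)$.
\item[(c)] If $p=1$, then
\[
\hth=\min_{1\leq i\leq n}\ \inf_{z:\,q_{x,i,1}'(z)>0}\frac{Q_{Y,i}'(z)}{q_{x,i,1}'(z)},
\]
and $\hth-\theta\sim\Exp(\beta/c)$ is independent of $S\sim\Gam(nd-1,\beta)$.
\end{itemize}
\end{theorem}

\begin{proposition}[Unbiased estimators]\label{prop:unbiased}
Under \textup{(E)}, the estimators
\[
\widetilde\theta=\frac{\int_F\vt\,T(\vt)^{-N-1}\rd\vt}{\int_FT(\vt)^{-N-1}\rd\vt},\qquad\widetilde\beta=\frac{T(\widetilde\theta)}{N}
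\]
are unbiased for $\theta$ and $\beta$.
\end{proposition}

For $p=1$, these are $\widetilde\beta=S/(N-1)$ and $\widetilde\theta=\hth-\widetilde\beta/c$, while $\tau(\theta)=\infty$ and $J$ is a Pareto law of type II. Taking also $d=1$ recovers the unbiased estimators and the pivots of \citet{BLMO}.

The estimator $\hth$ does not involve $\Lambda$, and it is retained under (G). For $\vt\in F$, let $\e_i(\vt)=m(Y_i-X_i\vt)$ and $\Lambda_{i,\vt}=\Lambda(\cdot,w(Y_i-X_i\vt))$. Define the total hazard and its residual parts by
\[
H(\vt)=\sum_{i=1}^n\Lambda_{i,\vt}(\e_i(\vt)),\qquad
\xi_i(\vt)=\Lambda_{i,\vt}(\e_i(\vt))-\Lambda_{i,\vt}\big(\{\e_i(\vt)-\e_i(\hth)\}_+\big).
\]
Only values with $0<H(\vt)<\infty$ are considered, and $\theta$ is almost surely one of them. With $\xi_{(p)}$ the $p$th smallest of the nonnegative numbers $\xi_i$, put
\[
R_i(\vt)=\{\xi_i(\vt)-\xi_{(p)}(\vt)\}_+,\qquad V(\vt)=H(\vt)-\sum_{i=1}^nR_i(\vt).
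\]

\begin{theorem}[Pivot distributions for general errors]\label{thm:pivot}
Assume \textup{(G)}. Almost surely, exactly $n-p$ of the $R_i(\theta)$ are positive. Listed in the order of their indices, these are iid $\Exp(\beta)$ and independent of $(\hth,V(\theta))$. Moreover, $V(\theta)\sim\Gam(p,\beta)$. In particular,
\[
\frac{V(\theta)}{H(\theta)}\sim\Bet(p,n-p)\qquad\text{and}\qquad\frac{H(\theta)}{\beta}\sim\Gam(n,1)
\]
are independent.
\end{theorem}

\begin{remark}\label{rem:d1}
Let $d=1$, and write $Y_i=y_i\Phi^{-1}$ and $X_iu=(x_i^\top u)\Phi^{-1}$. Then $\hth$ is a vertex of the polyhedron $F$, so at least $p$ of the $\e_i(\hth)$ vanish and $\xi_{(p)}\equiv0$. Hence
\[
\frac{V(\vt)}{H(\vt)}=\frac{\sum_{i=1}^n\Lambda(\{x_i^\top(\hth-\vt)\}_+)}{\sum_{i=1}^n\Lambda(y_i-x_i^\top\vt)}.
\]
\end{remark}

\subsubsection{Confidence intervals and regions}

Under (E), let $\pi$ be the probability measure on $F\times(0,\infty)$ whose density at $(\vt,b)$ is proportional to $b^{-N-1}\exp\{-T(\vt)/b\}$. It is a function of the data.

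\begin{corollary}\label{cor:CI}
Let $\alpha\in(0,1)$, and let $B_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\Bet(p,n-p)$. Each of the following sets has coverage probability exactly $1-\alpha$:
\begin{itemize}
\item[(a)] under \textup{(G)}, the region $\{\vt\in F:V(\vt)/H(\vt)\leq B_{1-\alpha}\}$ for $\theta$;
\item[(b)] under \textup{(E)}, the region $\mathrm{CR}_{1-\alpha}=\{\vt\in F:\Pi(\vt)\leq1-\alpha\}$ for $\theta$;
\item[(c)] under \textup{(E)}, for any nonzero linear form $\varphi(\theta,\beta)$, such as $\theta_j$ or $\beta$, the interval between the $\alpha/2$- and $(1-\alpha/2)$-quantiles of $\varphi$ under $\pi$.
\end{itemize}
\end{corollary}

\begin{remark}
If $\Lambda$ has an unknown parameter $\eta$, the inequality in (a), read as a condition on $(\vt,\eta)$, defines an exact joint region. It can be combined with any scale-free test of exponentiality on the positive $R_i$. By Theorem~\ref{thm:pivot}, such a test is independent of $V/H$ at the true parameter, so the coverage probabilities multiply.
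\end{remark}

For a new observation with covariates $(z_0,X_0)$, the mean response under (E) is $z_0^\top\gamma+M(\theta,\beta)$. Here $M(\vt,b)=X_0\vt+b\,\bar U$, and $\bar U$ is the mean of $U_1$ when $\beta=1$.

\begin{proposition}[Mean response]\label{prop:mean}
Assume \textup{(E)}. Let $I$ be Student's interval of level $\sqrt{1-\alpha}$ for $z_0^\top\gamma$, and let $\varrho$ be the $\sqrt{1-\alpha}$-quantile of $\|M(\vt,b)-M(\widetilde\theta,\widetilde\beta)\|_2$ under $\pi$. Then
\[
\{q:\mu_q\in I,\ \|q^c-M(\widetilde\theta,\widetilde\beta)\|_2\leq\varrho\}
\]
contains the mean response with probability exactly $1-\alpha$.
\end{proposition}

\subsection{Size of the confidence region}

The last result shows that $\mathrm{CR}_{1-\alpha}$ is as small as possible in order of magnitude. Diameters are taken in the norm $\|\cdot\|_X$.

\begin{proposition}\label{prop:size}
Assume \textup{(E)}. There is a constant $C_d$, depending only on $d$, such that the following hold for all $n$, $p$ and all designs.
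\begin{itemize}
\item[(a)] $\EE\|\hth-\theta\|_X\leq C_d\,\beta p$. If $N\geq2p+2$, then $\EE\diam(\mathrm{CR}_{1-\alpha})\leq C_d\,\beta p/\alpha$.
\item[(b)] Every measurable set-valued statistic $\mathcal{C}$, even one that uses $\beta$, satisfies
\[
\inf_{\theta\in[0,\infty)^p}\PP_\theta\big(\theta\in\mathcal{C},\ \diam(\mathcal{C})\leq\beta p/C_d\big)\leq1/2 .
\]
\end{itemize}
\end{proposition}

By (b), every region of level $1-\alpha>1/2$ has worst-case expected diameter at least $(1/2-\alpha)\beta p/C_d$. In terms of the average distance $n^{-1}\|\cdot\|_X$ between fitted curves, the optimal order is thus $\beta p/n$ for fixed $d$ and $\alpha$.

\section{Application to the lung dataset}\label{sec:application}

\citet{BLMO} fit their model to $n=44$ patients and observe that the scale residuals are imperfectly exponential. A second predictor turns this observation into a finite-sample test. Take $d=1$, $p=2$ and $x_i=(1,\sigma_{q_{x,i}})^\top$, so that their model is the case $\theta_1=0$ of (E).

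In their Table 4.1, all points $(\sigma_{q_{x,i}},\sigma_{q_{y,i}})$ lie on or above the line through patients 43 and 22, whose coordinates are $(99.2491,107.5248)$ and $(156.3191,101.1520)$. The mean predictor, $129.0184$, lies between these two abscissas, so this line solves the linear program. The mean response scale is $131.728$, which gives
\[
\hth\approx(118.608,\,-0.11167)^\top,\qquad S/44\approx27.527.
\]
If $\theta_1=0$, then $\theta_2\leq101.1520/156.3191$, and so $T(\theta)/44\geq48.24$. Remark~\ref{rem:d1} then yields
\[
V(\theta)/H(\theta)\geq1-S/T(\theta)\geq0.429 .
\]
The upper tail of $\Bet(2,42)$ at $b$ is $(1-b)^{42}(1+42b)$, so the $p$-value is below $1.2\times10^{-9}$. Exponential scale errors without an intercept are therefore rejected for these data. The test does not establish that the enlarged model fits.

\section{Discussion}\label{sec:discussion}

Exact inference for quantile function regression is available for every degree, for several predictors and for general continuous errors. The pivot of Theorem~\ref{thm:pivot} requires one convex program and a beta quantile.

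Some limitations remain. The function $\Lambda$ must be specified, at least up to parameters that are included in the confidence region. The size guarantee and the exact intervals for single coefficients are proved only under (E), and for $p>1$ these intervals involve integration over $F$. Under (G), projecting the region of Corollary~\ref{cor:CI}(a) gives simultaneous intervals that are valid but may be conservative. Finally, the growth of $C_d$ with $d$ has not been determined.

\section{Proofs of the results stated in Section~\ref{sec:regression}}\label{sec:proofs}

The first lemma describes the constraints that bind in a slightly more general program. Fix $a\in\R^p$ and $r\geq0$. Call $u$ \emph{better} than $u^*$ if $(-a^\top u,u_1,\ldots,u_p)$ strictly precedes $(-a^\top u^*,u^*_1,\ldots,u^*_p)$ in the lexicographic order. Define the convex sets
\[
\Omega_0=\{u:c^\top u\geq-r\},\qquad\Omega_i=\{u:m(U_i-X_iu)\geq0\},\quad1\leq i\leq n.
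\]
For $A\subseteq\{1,\ldots,n\}$, let $u_A$ be the best point of $\Omega_0\cap\bigcap_{i\in A}\Omega_i$, when it exists. It depends only on $U_A=(U_i)_{i\in A}$. The intersection of all the sets is compact and contains $0$, so it has a best point $\hu$. For $(a,r)=(c,0)$, one has $\hu=\hth-\theta$. Put
\[
\cA=\{i:m(U_i-X_i\hu)=0\},
\]
and let $D_A$ be the set of values of $U_A$ for which $u_A$ exists and $m(U_i-X_iu_A)=0$ for all $i\in A$. These sets and maps are semialgebraic, hence Borel.

\begin{lemma}\label{lem:active}
For every $A$,
\begin{equation}\label{eq:active}
\{\cA=A\}=\{U_A\in D_A\}\cap\{m(U_i-X_iu_A)>0\text{ for all }i\notin A\},
\end{equation}
and $\hu=u_A$ on this event. Under \textup{(G)}, $|\cA|\leq p$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Suppose that $\cA=A$ and that some $u\in\Omega_0\cap\bigcap_{i\in A}\Omega_i$ is better than $\hu$. For small $t>0$, the point $\hu+t(u-\hu)$ is better than $\hu$. It satisfies these constraints by convexity and the others by continuity, a contradiction. Hence $\hu=u_A$, and the event on the right of \eqref{eq:active} occurs. Conversely, on that event $u_A$ satisfies all the constraints, so $\hu=u_A$ and $\cA=A$.

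The points of $\Omega_0$ that are better than $\hu$ form a convex set $\Omega_0^*$, and $\Omega_0^*\cap\Omega_1\cap\cdots\cap\Omega_n$ is empty. By Helly's theorem, some subfamily of at most $p+1$ of these sets has empty intersection. It includes $\Omega_0^*$, because the other sets contain $\hu$. Thus $\hu=u_B$ for some $B$ with $|B|\leq p$. If $|\cA|>p$, then
\[
0=m(U_i-X_iu_B)=\e_i+m(W_i-X_iu_B)
\]
for some $i\notin B$. For fixed $B$ and $i\notin B$, this has probability zero, since the law of $\e_i$ given $(U_B,W_i)$ is continuous. There are finitely many pairs $(B,i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
The vector $U=(U_1,\ldots,U_n)$ has density proportional to $\beta^{-N}e^{-L(U)/\beta}$ on $K^n$, where $L(U)=\sum_i\ell(U_i)$. If $S=0$, then $U$ lies in the range of $X$, which is a null set. The likelihood at $(\vt,b)$ is proportional to $b^{-N}e^{-T(\vt)/b}\mathbf{1}_F(\vt)$, so it is maximal at $(\hth,S/N)$.

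(a) Let $\mathcal{M}$ be a linear complement of the range of $X$ in $\cH^n$, and let $\Gamma\subseteq\mathcal{M}$ be the projection of $K^n$ along that range. For $y\in\Gamma\setminus\{0\}$, let $\hth(y)$ be the estimate computed from the data $y$, and put
\[
\mathbf{r}(y)=y-X\hth(y),\qquad s(y)=L(\mathbf{r}(y))>0.
\]
The lexicographic order is preserved by translations and positive dilations. Hence these three maps are positively homogeneous of degree one, and, on writing $U=Xu_0+y$ with $y\in\mathcal{M}$,
\[
u:=\hth-\theta=u_0+\hth(y),\qquad S=s(y),\qquad U=Xu+\mathbf{r}(y).
\]
The map $(u_0,y)\mapsto(u,y)$ preserves Lebesgue measure. Write $y=S\bar y$ with $s(\bar y)=1$. By homogeneity, $\rd y=S^{N-p-1}\rd S\,\nu(\rd\bar y)$, where $\nu(B)$ is $N-p$ times the volume of $\{t\bar y:\bar y\in B,\,0<t\leq1\}$. Also, $\mathbf{e}=\mathbf{r}(\bar y)$ and $\bar y$ determine each other. Given $\mathbf{e}$, the density of $(u,S)$ is therefore proportional to
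\begin{equation}\label{eq:uS}
S^{N-p-1}\exp\{-(c^\top u+S)/\beta\}\,\mathbf{1}\{u/S\in\mathcal{P}_{\mathbf{e}}\}.
\end{equation}
The substitutions $u=Sv$ and $S=\beta g$ give \eqref{eq:vg}.

(b) By \eqref{eq:vg}, $T(\theta)/\beta=g(1+c^\top v)$ has the $\Gam(N,1)$ law and is independent of $(v,\mathbf{e})$. Given $\mathbf{e}$, the density of $v$ is proportional to $(1+c^\top v)^{-N}$ on $\mathcal{P}_{\mathbf{e}}$. This set is convex and contains $0$. It lies in $\{c^\top v\geq0\}$ because $\hth$ minimizes $T$. Almost surely, then, $v=t\omega$ with $t=c^\top v=\Delta(\theta)>0$ and $c^\top\omega=1$, and $\rd v$ is proportional to $t^{p-1}\rd t\,\rd\omega$. Given $(\mathbf{e},\omega)$, the density of $t$ is proportional to $t^{p-1}(1+t)^{-N}$ on $(0,t^*)$, where
\[
t^*=\sup\{t'\geq0:t'\omega\in\mathcal{P}_{\mathbf{e}}\}=\tau(\theta)\Delta(\theta).
\]
Thus $\Pi(\theta)=J(t)/J(t^*)$ is uniform. It is a function of $(v,\mathbf{e})$, so it is independent of $T(\theta)$.

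(c) For $p=1$, the predictors lie in $K$, so $F=(-\infty,\hth]$ with $\hth$ as stated. Then $\mathcal{P}_{\mathbf{e}}=[0,\infty)$, and \eqref{eq:uS} factorizes into the two stated densities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
By \eqref{eq:kappa}, $\|\hth-\theta\|_X\leq\kappa_d\{T(\theta)+S\}\leq2\kappa_dT(\theta)$, so $gv$ is integrable. Since $\EE(g\mid v,\mathbf{e})=N/(1+c^\top v)$, the substitution $\vt=\hth-Sv$ shows that
\begin{equation}\label{eq:vbar}
\widetilde\theta=\hth-S\bar v,\qquad\bar v=\EE(gv\mid\mathbf{e})/\EE(g\mid\mathbf{e}).
\end{equation}
Hence $\widetilde\theta-\theta=\beta g(v-\bar v)$ is integrable and has conditional mean zero. Finally, $N\widetilde\beta=T(\theta)-c^\top(\widetilde\theta-\theta)$ has mean $N\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Replacing $\Lambda$ by $\Lambda/\beta$, assume that $\beta=1$. Condition throughout on $W_1,\ldots,W_n$; the asserted laws will not depend on their values. Drop the argument $\theta$, take $(a,r)=(c,0)$ in Lemma~\ref{lem:active}, and put
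\[
\Lambda_i=\Lambda(\cdot,W_i),\qquad h_i(u)=-m(W_i-X_iu),\qquad k=|\cA|,\qquad V_0=\sum_{i=1}^n\Lambda_i(h_i(\hu)_+).
\]
Since $m(U_i-X_iu)=\e_i-h_i(u)$, one has $h_i(\hu)=\e_i-\e_i(\hth)$. Consequently,
\begin{equation}\label{eq:V}
\xi_i=\Lambda_i(\e_i)-\Lambda_i(h_i(\hu)_+),\qquad V=V_0+\sum_{i=1}^n\min(\xi_i,\xi_{(p)}).
\end{equation}

\emph{Step 1: a change of hazard.} For $\lambda>1$, let $\PP_\lambda$ be the law under which the $\e_i$ are independent with survival functions $e^{-\lambda\Lambda_i}$. Because $e^{-\Lambda_i}$ is continuous, the law of $\e_i$ under $\PP_\lambda$ has density $\lambda e^{-(\lambda-1)\Lambda_i(\e_i)}$ with respect to its law under $\PP$. Moreover, for every real $h$,
\[
\PP_\lambda(\e_i>h)=e^{-(\lambda-1)\Lambda_i(h_+)}\,\PP(\e_i>h).
\]
In \eqref{eq:active}, apply the first fact to the indices $i\in A$, for which $\e_i=h_i(u_A)$. Given $U_A$, apply the second to the indices $i\notin A$, with $h=h_i(u_A)$. This gives
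\[
\PP_\lambda(\cA=A)=\EE\big[\lambda^{|A|}e^{-(\lambda-1)V_0}\mathbf{1}\{\cA=A\}\big].
\]
Summing over all $A$ yields
\begin{equation}\label{eq:Wald}
\EE\big[\lambda^ke^{-(\lambda-1)V_0}\big]=1 .
\end{equation}

\emph{Step 2: the constraints that do not bind.} Let $\mathcal{G}$ be the $\sigma$-algebra generated by $\cA$ and $(\e_i)_{i\in\cA}$. By Lemma~\ref{lem:active}, $\hu$ and $V_0$ are $\mathcal{G}$-measurable and $k\leq p$. By \eqref{eq:active}, given $\mathcal{G}$, the $\e_i$ with $i\notin\cA$ are independent, each with its original law conditioned on exceeding $h_i(\hu)$. For fixed $h$, the events $\{\e_i>h\}$ and $\{\Lambda_i(\e_i)>\Lambda_i(h_+)\}$ agree almost surely, and $\Lambda_i(\e_i)\sim\Exp(1)$. By lack of memory, the $n-k$ variables $\xi_i$, $i\notin\cA$, are iid $\Exp(1)$ given $\mathcal{G}$. The other $k$ variables $\xi_i$ vanish.

With $\xi_{(0)}=0$, one has
\[
\sum_{i=1}^n\min(\xi_i,\xi_{(p)})=\sum_{j=k+1}^p(n-j+1)(\xi_{(j)}-\xi_{(j-1)}).
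\]
Normalized exponential spacings are iid $\Exp(1)$, so this sum is $\Gam(p-k,1)$ given $\mathcal{G}$, and it is zero if $k=p$. By \eqref{eq:V} and \eqref{eq:Wald},
\[
\EE\,e^{-(\lambda-1)V}=\EE\big[e^{-(\lambda-1)V_0}\lambda^{-(p-k)}\big]=\lambda^{-p},\qquad\lambda>1.
\]
Therefore $V\sim\Gam(p,1)$.

\emph{Step 3: independence.} Condition on $\mathcal{G}$ and on the indices and values of the $p-k$ smallest $\xi_i$ with $i\notin\cA$. This determines $\hth$, $\xi_{(p)}$ and $V$. By lack of memory, the remaining $n-p$ differences $\xi_i-\xi_{(p)}$ are iid $\Exp(1)$, and they are the positive $R_i$. Their conditional law is fixed, so they are independent of $(\hth,V)$. In particular, $H-V\sim\Gam(n-p,1)$ is independent of $V$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CI}]
Parts (a) and (b) follow from Theorems~\ref{thm:pivot} and~\ref{thm:ML}(b). For (c), note that $\pi$ is the image of the law \eqref{eq:vg} under $(v,g)\mapsto(\hth-Sv,S/g)$, with $\hth$ and $S$ held fixed. If $\varphi(\vt,b)=a^\top\vt+a_0b$, then
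\[
\{\varphi(\theta,\beta)-a^\top\hth\}/S=-a^\top v+a_0/g .
\]
The interval covers exactly when this variable lies between its own conditional quantiles given $\mathbf{e}$. Its conditional law is continuous, since $(v,g)$ has a density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By \eqref{eq:vbar},
\[
\frac{M(\theta,\beta)-M(\widetilde\theta,\widetilde\beta)}{S}=X_0(\bar v-v)+\Big(\frac1g-\frac{1+c^\top\bar v}{N}\Big)\bar U,
\]
where $\bar v$ is a function of $\mathbf{e}$. As in the preceding proof, $\varrho/S$ is the conditional $\sqrt{1-\alpha}$-quantile of the norm of this expression. The squared norm is a nonconstant quadratic in $1/g$, because $\bar U\neq0$, so its conditional law is continuous. The centered part is thus covered with probability $\sqrt{1-\alpha}$. This event is independent of the event that $I$ covers $z_0^\top\gamma$.
\end{proof}

One more lemma is needed for Proposition~\ref{prop:size}. Let $U_1$ follow (E) with $\beta=1$, let $f$ be its density, and put $G(q)=-\log\PP(U_1-q\in K)$ for $q\in\cH$. This function is finite and nonnegative, and $G(0)=0$. It is convex, because marginals of log-concave functions are log-concave \citep{Prekopa}.

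\begin{lemma}\label{lem:G}
With $s_d^2=\EE\|U_1\|_2^2$, one has $\|q\|_2\leq7s_d\{2G(q)-\ell(q)\}$ for all $q\in\cH$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Translating the integral of $f$ over $K\cap(K+q)$ by $q$ gives $G(q)=\ell(q)+G(-q)$. Hence $2G(q)-\ell(q)=G(q)+G(-q)$. By symmetry, it suffices to show that $G(q)\geq\delta/(7s_d)$ when $\ell(q)\geq0$ and $\delta=\|q\|_2>0$.

In that case $f(x-q)\geq f(x)$ on $K+q$, so every Borel set $B$ satisfies
\[
\PP(U_1\in B)-\PP(U_1+q\in B)\leq\PP(U_1\notin K+q)\leq G(q).
\]
Taking half-spaces for $B$ shows that $\langle U_1,q\rangle/\delta$ falls in any interval $(t-\delta,t]$ with probability at most $G(q)$. By Markov's inequality, it falls in $(-2s_d,2s_d)$ with probability at least $3/4$. If $\delta\leq s_d$, at most $5s_d/\delta$ such intervals cover this range, whence $G(q)\geq3\delta/(20s_d)\geq\delta/(7s_d)$. Convexity extends the bound to $\delta>s_d$.
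\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By scaling, assume that $\beta=1$.

(a) For the program of Lemma~\ref{lem:active} with parameters $(a,r)$, define
\[
Z_{a,r}=\sum_{i\in\cA}\ell(U_i)+\sum_{i\notin\cA}G(X_i\hu).
\]
Under the scale $\beta=2$, the density of $U_i$ is multiplied by $2^{-d}e^{\ell(U_i)/2}$, and the probability that $m(U_i-q)>0$ becomes $e^{-G(q/2)}\geq e^{G(q)/2}e^{-G(q)}$. Inserting these relations in \eqref{eq:active} and summing over $A$, as for \eqref{eq:Wald}, gives $1\geq\EE[2^{-d|\cA|}e^{Z_{a,r}/2}]$. Thus
\begin{equation}\label{eq:mgf}
\EE\,e^{Z_{a,r}/2}\leq2^{dp}.
\end{equation}
Both $U_i$ and $U_i-X_i\hu$ lie in $K$, so \eqref{eq:kappa} gives $\|X_i\hu\|_2\leq\kappa_d\{2\ell(U_i)-\ell(X_i\hu)\}$. Use this bound for $i\in\cA$ and Lemma~\ref{lem:G} for $i\notin\cA$. With $C'=\max(\kappa_d,7s_d)$,
\begin{equation}\label{eq:norm}
\|\hu\|_X\leq C'(2Z_{a,r}-c^\top\hu)\leq C'(2Z_{a,r}+r).
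\end{equation}
The first claim follows from the case $(a,r)=(c,0)$, \eqref{eq:mgf} and Jensen's inequality.

Next, let $D(r)=\max\{\|u\|_X:\theta+u\in F,\ c^\top u\geq-r\}$. Take a $1/2$-net $\mathcal{N}$ of the unit sphere of the norm dual to $\|\cdot\|_X$, with $|\mathcal{N}|\leq5^p$. Then $\|u\|_X\leq2\max_{a\in\mathcal{N}}a^\top u$ for all $u$. By \eqref{eq:norm} and \eqref{eq:mgf},
\[
D(p)\leq2C'(2Z^*+p),\qquad Z^*=\max_{a\in\mathcal{N}}Z_{a,p},\qquad\EE\,e^{Z^*/2}\leq(5\cdot2^d)^p .
\]
Hence $\PP\{Z^*>2p\log(5\cdot2^d)+2x\}\leq e^{-x}$ for $x\geq0$, and $\EE\,D(p)^2\leq C''p^2$ with $C''$ depending only on $d$. Since $F$ is convex and contains $\theta$, one also has $D(r)\leq(1+r/p)D(p)$ for all $r\geq0$.

The law $J$ has mean $p/(N-p-1)\leq2p/N$. If $\vt\in\mathrm{CR}_{1-\alpha}$, then $J(\Delta(\vt))\leq1-\alpha$, and Markov's inequality gives $\Delta(\vt)\leq2p/(\alpha N)$. As $S\leq T(\theta)$,
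\[
-c^\top(\vt-\theta)=T(\vt)-T(\theta)\leq S\Delta(\vt)\leq\frac{2p\,T(\theta)}{\alpha N}.
\]
Therefore $\diam(\mathrm{CR}_{1-\alpha})\leq2D(p)\{1+2T(\theta)/(\alpha N)\}$. The second claim follows from the Cauchy--Schwarz inequality and $\EE\,T(\theta)^2=N(N+1)$.

(b) The argument is the volume form of Fano's method \citep{DW}. Define the norm $|q|=\sup_z|q'(z)|/\psi'(z)$ on $\cH$, and write $f=f_0e^{-\ell}$ on $K$, with $f_0$ constant. Integration in the coordinates $(m,w)$ shows that, for $\delta>0$,
\[
f_\delta(x)=\frac{f_0}{1+\delta}\exp\{-\ell(x)-(1+1/\delta)\,m(x)_-\}
\]
is a probability density on $\cH$. One has $m(U_1+q)\geq\e_1-|q|$ and $\EE(|q|-\e_1)_+\leq\min(|q|,|q|^2/2)$. The Kullback--Leibler divergence of the law of $U_1+q$ from $f_\delta$ therefore equals
\begin{equation}\label{eq:KL}
\log(1+\delta)+\ell(q)+(1+1/\delta)\,\EE\,m(U_1+q)_-\leq\delta+\ell(q)+|q|+\frac{|q|^2}{2\delta}.
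\end{equation}

Let $\zeta$ be uniform on $\{u:\|u\|_X\leq\rho\}$ and independent of the errors. Take $\theta=\theta_0+\zeta$, with $\theta_0$ chosen so that $\theta\in[0,\infty)^p$ always. Put $\delta_i^2=\EE|X_i\zeta|^2$, and let $\mathsf{Q}_i$ have density $f_{\delta_i}(\cdot-X_i\theta_0)$, with $f$ in place of $f_{\delta_i}$ if $X_i=0$. Let $\PP$ be the law of $(\zeta,Y_1,\ldots,Y_n)$, and let $\mathsf{Q}$ be the product of the law of $\zeta$ and the $\mathsf{Q}_i$. The response means may be appended to both laws as a common independent factor. Since $\EE\,\ell(X_i\zeta)=0$, \eqref{eq:KL} gives
\[
\mathrm{KL}(\PP\,\|\,\mathsf{Q})\leq\frac52\sum_{i=1}^n\delta_i .
\]
For the uniform law on a convex body, the $\mathcal{L}^2$ norm of any seminorm is at most an absolute constant times its $\mathcal{L}^1$ norm; this is a consequence of Borell's lemma \citep[Section~2.4]{BGVV}. As $|\cdot|$ and $\|\cdot\|_2$ are equivalent on $\cH$, it follows that $\mathrm{KL}(\PP\,\|\,\mathsf{Q})\leq C'''\,\EE\|\zeta\|_X\leq C'''\rho$, with $C'''$ depending only on $d$.

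Choose $\rho=p\log(2)/C'''$, and let $B=\{\theta\in\mathcal{C},\ \diam(\mathcal{C})\leq\rho/16\}$. A set of diameter at most $\rho/16$ lies in a ball of that radius, and $\zeta$ is independent of the data under $\mathsf{Q}$. Hence $\mathsf{Q}(B)\leq16^{-p}$. The data processing inequality gives
\[
\PP(B)\leq\frac{\mathrm{KL}(\PP\,\|\,\mathsf{Q})+\log2}{p\log16}\leq\frac{p+1}{4p}\leq\frac12 .
\]
Since $\PP(B)$ is an average of $\PP_\theta(B)$ over $\theta\in[0,\infty)^p$, part (b) follows once $C_d\geq16C'''/\log2$.
\end{proof}

\end{document}
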